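# Spatial Supply Repositioning with Censored Demand: Minimax Regret with and without the Cost Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online repositioning of a fixed fleet over $n$ locations when only censored demand is observed. Jiang, Sun, and Shen (2025) obtained regret $O(n^{2.5}\sqrt T)$ against the best base-stock policy, assuming that lost sales cost more than repositioning. Without this cost condition they obtained $\widetilde O(T^{n/(n+1)})$ and asked whether that exponent is necessary. We show that it is not. For arbitrary costs and arbitrarily correlated demand that is i.i.d. over time, the minimax regret is $2^{\Theta(n)}\sqrt T$ once $T\ge 2^n$, with no logarithmic factor in $T$. For arbitrary costs and demand fixed in advance by an adversary, it is $\widetilde\Theta(T^{2/3})$ for every fixed $n\ge2$. Under the cost condition, it is $\Theta(\sqrt{T\log n})$ in both settings. Our main tool estimates any bounded function of network sales without overstocking. It also learns an $\epsilon$-optimal state-dependent policy in $\widetilde O(\epsilon^{-2})$ periods for fixed $n$.

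## 1. Introduction

One-way rentals move a shared fleet away from the places where it is needed. An operator can move the vehicles back at a price, or leave them and lose customers. To weigh these options, the operator must learn demand from sales, and sales stop when a location runs out. Because the fleet is fixed, seeing more demand at one location means seeing less at another.

Jiang et al. (2025) formulated this learning problem. Their main theorem (Theorem 4) gives regret $O(n^{2.5}\sqrt T)$ for a gradient method called SOAR. It requires that a trip be worth at least the cost of bringing the vehicle back, which makes a surrogate of the cost convex. The condition can fail when fares are low or labor is expensive. The surrogate is then non-convex and depends on the joint demand distribution, which sales need not identify.

### 1.1. Main Contributions

The table compares the bounds, with all unit costs in $[0,1]$.

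| Setting | Jiang et al. (2025) | Our upper bound | Our lower bound (large $T$) |
|---|---|---|---|
| Cost condition, i.i.d. or adversarial | $O(n^{2.5}\sqrt T)$ | $2\sqrt{T\ln n}+2$ | $\sqrt{T\ln n}/32$ |
| Any costs, i.i.d. | $\widetilde O(T^{n/(n+1)})$ | $O(n^43^n\sqrt T)$ | $\Omega(n^{-4.5}2^{n/2}\sqrt T)$ |
| Any costs, oblivious adversary | none | $2^{O(n)}T^{2/3}\ln^{1/3}T$ | $\Omega(T^{2/3}/\ln T)$ |

1. **Square-Root Regret without the Cost Condition.** Theorem 1 attains the $\sqrt T$ rate with no assumption on the costs or on the joint law of demand and routing. This answers the open question in Section 6.1 of Jiang et al. (2025).

2. **Optimal Dependence on Network Size.** Under the hypotheses of their main theorem, Theorem 2 replaces $n^{2.5}$ by $\sqrt{\ln n}$, which is optimal.

3. **Fundamental Limits.** Theorems 3 and 4 show what is lost with the cost condition. The dependence on $n$ becomes exponential, and adversarial demand becomes strictly harder than i.i.d. demand.

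4. **Extension.** Theorem 5 competes with all admissible policies, including state-dependent ones.

### 1.2. Related Literature

*Inventory Repositioning in Networks.* The closest work is Jiang et al. (2025), and we know of no later improvement of its bounds. We use its model, its surrogate costs and its dual subgradient. For general costs, it also proves regret $\widetilde O(T^{2/3})$ when locations are independent, and $\widetilde O(\sqrt T)$ when demand is uncensored. Theorem 1 needs neither assumption.

*Decision-Making with Censored Demand.* Lugosi et al. (2017) use importance weights in the adversarial censored newsvendor problem. Cesa-Bianchi et al. (2017) combine one-sided feedback with chaining. Both works have ordered scalar actions, whereas no allocation of a fixed fleet dominates another. Castiglioni et al. (2026) learn multivariate distribution functions from one-bit queries, with the dimension entering through logarithmic factors. Our estimator combines inverse censoring weights (Burke 1988) with the anchored decomposition of a multivariate function (Kuo et al. 2010). We add an observable correction for the terms that are rarely seen.

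*Online Learning and Control.* We borrow elimination with horizon-dependent confidence levels (Auer and Ortner 2010), exponentiated gradients (Kivinen and Warmuth 1997), and their small movement cost (Blum and Burch 2000). We also use exponential weights and the bandit change-of-measure argument (Auer et al. 2002), and blocking (Arora et al. 2012). Our adversarial lower bound is a reduction from Dekel et al. (2014), whose logarithmic factor was sharpened by Gan (2026). The extension adapts the anchored, variance-reduced value iteration of Lee et al. (2025).

## 2. Model

*Inventory Network.* There are $n\ge2$ locations, and $\Delta$ is the probability simplex in $\mathbb R^n$. In period $t$ the operator moves the inventory from $x_t\in\Delta$ to a target $y_t\in\Delta$. A demand vector $d_t\in\mathbb R_+^n$ and a row-stochastic routing matrix $P_t$ are then realized. The operator observes $P_t$ and the sales $w_t=y_t\wedge d_t$, the coordinatewise minimum. An admissible policy uses only past observations and private randomness. The horizon $T\ge2$ is known.

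*Inventory Update.* The next state is $x_{t+1}=y_t-z_t$, where $z_t=w_t-P_t^\top w_t$.

*Cost Structure.* The unit repositioning costs $c_{ij}$ and lost-sales costs $l_{ij}$ are known and scaled to lie in $[0,1]$. For $z$ with zero sum, let $M(z)$ be the minimum cost of a flow with net inflows $z$. By duality,
$$M(z)=\max\{\pi^\top z:\ \pi_j-\pi_i\le c_{ij}\text{ for all }i,j\}.\tag{1}$$
The function $M$ is subadditive, and $0\le M(z)\le\|z\|_1/2$.

Put $a_i(P)=\sum_jl_{ij}P_{ij}$. The period cost is $M(y_t-x_t)+a(P_t)^\top(d_t-w_t)$. The term $a(P_t)^\top d_t$ is common to all policies, so we work with the modified cost
$$\widetilde C_t=M(y_t-x_t)-a(P_t)^\top w_t\in[-1,1].$$
Each assumption below is used only where it is invoked.

**Assumption 1 (I.I.D. Inputs).** The pairs $(d_t,P_t)$ are i.i.d. over $t$, with an arbitrary unknown joint law.

**Assumption 2 (Cost Condition).** $\sum_jl_{ij}P_{t,ij}\ge\sum_jc_{ji}P_{t,ij}$ for all $i$ and $t$.

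## 3. Benchmark Policy and Learning Setup

*Regret Definition.* The base-stock policy $S\in\Delta$ sets $y_t=S$ in every period. Let $R_T(S)$ be the algorithm's total cost minus that of this policy, for the same inputs and initial state. Define
$$\mathrm{Regret}(T)=\max_{S\in\Delta}\mathbb E\,R_T(S).$$

*Surrogate Costs.* Following Jiang et al. (2025), set
$$h(w,P)=M(w-P^\top w)-a(P)^\top w,\qquad f_t(y)=h(y\wedge d_t,P_t).$$
Under Assumption 1, write $F=\mathbb Ef_t$. On nonnegative vectors of sum at most one, $h(\cdot,P)$, $f_t$ and $F$ take values in $[-1,1]$ and are 2-Lipschitz in $\ell_1$. The next lemma is a form of their Lemma 3 that also serves for lower bounds.

**Lemma 1.** *Let $\nu_t=M(y_{t+1}-y_t+z_t)-M(z_t)$. Then $\nu_t\le\|y_{t+1}-y_t\|_1/2$, and*
$$\Big|R_T(S)-\sum_{t\le T}[f_t(y_t)-f_t(S)]-\sum_{t<T}\nu_t\Big|\le2.$$

A *run* is a stretch of consecutive periods with the same target. The sum $\sum_t\nu_t$ is at most the number of runs.

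We also use the grid $\mathcal Y=\{y\in\Delta:Ty\in\mathbb Z^n\}$. Every $S$ is within $\ell_1$ distance $n/T$ of $\mathcal Y$. Restricting $S$ to $\mathcal Y$ therefore changes the best total surrogate cost by at most $2n$.

## 4. Policy Evaluation with Censored Data

Fix a finite set $U\subset\Delta$. For each $y\in U$, let $\phi_y(w,P)\in[-1,1]$ be a known measurable function, defined for $0\le w\le y$. We want to evaluate $\phi_y(y\wedge d,P)$ for all $y\in U$, using only targets in $U$.

### 4.1. Construction of the Estimator

For $B\subseteq[n]$, write $d\prec_By$ if $d_i<y_i$ for all $i\in B$. Let $(d_A,y_{-A})$ agree with $d$ on $A$ and with $y$ elsewhere. Define
$$\phi_{y,B}=\mathbf 1\{d\prec_By\}\sum_{A\subseteq B}(-1)^{|B\setminus A|}\phi_y\big((d_A,y_{-A}),P\big).$$
Möbius inversion over the subsets of $\{i:d_i<y_i\}$ gives
$$\phi_y(y\wedge d,P)=\sum_{B\subseteq[n]}\phi_{y,B},\qquad|\phi_{y,B}|\le2^{|B|}\mathbf 1\{d\prec_By\}.\tag{2}$$
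The term $\phi_{y,B}$ depends on $d$ only through $d_B$. Every target $Y$ with $d\prec_BY$ reveals it, even if $Y$ is far from $y$.

Let $p$ be a distribution on $U$, and let $\gamma\in(0,1]$. Put $q_B=p\{Y:d\prec_BY\}$, and call $B$ *visible* if $q_B\ge\gamma$. To account for the other sets, define
$$b_{y,B}=\mathbf 1\{d\prec_By\}\cdot\mathbf 1\big\{\exists\, i\notin B:\ p\{Y:d\prec_BY,\ Y_i\ge y_i\}<\gamma\big\}.$$
This flag also depends on $d$ only through $d_B$.

A *prefix* of a set $B'$ consists of its $j$ smallest elements, for some $0\le j\le|B'|$. Let $\omega_B$ be the sum of $2^{|B'|}$ over the sets $B'\subseteq[n]$ that have $B$ as a prefix. Then $\omega_B\ge2^{|B|}$, and
$$W:=\sum_B\omega_B\le(n+1)3^n.$$
After using the target $Y$, the operator can compute, for every $y\in U$,
$$Z^\pm(y)=\sum_{B\text{ visible}}\frac{\mathbf 1\{d\prec_BY\}}{q_B}\big(\pm\phi_{y,B}-\omega_Bb_{y,B}\big).\tag{3}$$
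The bias and second moment are controlled by
$$\beta(y)=\sum_{B\text{ visible}}\omega_Bb_{y,B},\qquad\sigma(y)=\sum_{B\text{ visible}}\omega_B\frac{\mathbf 1\{d\prec_By\}}{q_B}.$$

**Lemma 2 (Validity of the Estimator).** *Fix $(d,P)$ and let $Y\sim p$.*

*(i) $0\le\pm\phi_y(y\wedge d,P)-\mathbb E_YZ^\pm(y)\le2\beta(y)$. Moreover, $Z^+(y)+Z^-(y)$ is nonpositive and has mean $-2\beta(y)$.*

*(ii) $|Z^\pm(y)|\le2W/\gamma$ and $\mathbb E_YZ^\pm(y)^2\le4W\sigma(y)$.*

*(iii) If $y\sim p$, then $\mathbb E\beta(y)\le nW\gamma$ and $\mathbb E\sigma(y)\le W$.*

*(iv) Suppose $p$ is the empirical law of $k$ i.i.d. draws from $U$, $\gamma=1/k$, and $y$ is one more independent draw. Averaging over all $k+1$ draws, $\mathbb E\beta(y)\le nW/k$ and $\mathbb E\sigma(y)\le2W$.*

### 4.2. Uniform Estimation Bounds

By part (iv), a random sample of targets evaluates most members of $U$ accurately. Repeating on the remaining members evaluates all of them.

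**Proposition 1.** *Suppose Assumption 1 holds. Let $\alpha,\delta\in(0,1]$ and $\ell=\lceil\ln(4|U|/\delta)\rceil$. Using only targets in $U$, one can estimate all the means $\Phi(y)=\mathbb E\phi_y(y\wedge d,P)$ to within $\alpha$, with probability at least $1-\delta$. The procedure always takes $O(nW^2\ell^2/\alpha^2)$ periods and $O(nW\ell/\alpha)$ runs.*

For the surrogate cost, chaining removes the dependence on $|U|$.

**Proposition 2.** *Suppose Assumption 1 holds. There is $\Gamma=Cn^3W$, with $C\ge1$ an absolute constant, such that the following holds for every finite $U\subset\Delta$ and all $\epsilon,\delta\in(0,1]$. Using only targets in $U$, one can estimate $F$ on all of $U$ to within $\epsilon$, with probability at least $1-\delta$. This takes at most $N^2$ periods and $N$ runs, where $N=\Gamma\ln(e/\delta)/\epsilon$.*

## 5. Online Repositioning with Tight Regret Guarantees

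### 5.1. Algorithm Design for Arbitrary Costs

Proposition 2 never needs a target that has been discarded, and it changes targets rarely. Both properties suit an elimination scheme.

**Algorithm 1 (Censored Elimination).**

1. Set $U_1=\mathcal Y$ and $J=\max\{0,\lfloor\log_2(\sqrt T/\Gamma)\rfloor\}$.
2. For $j=1,\dots,J$:
   - Apply Proposition 2 to $U_j$ with $\epsilon_j=2^{-j}$ and $\delta_j=e^{j-J-1}$, obtaining $\widehat F_j$.
   - Set $U_{j+1}=\{y\in U_j:\widehat F_j(y)\le\min_{U_j}\widehat F_j+2\epsilon_j\}$.
3. Hold any one target in $U_{J+1}$.

The algorithm stops after period $T$, whichever step it has reached.

**Theorem 1 (Arbitrary Costs).** *Under Assumption 1 alone, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)=O(n^43^n\sqrt T)$$
*and changes its target $O(\sqrt T)$ times. Both implied constants are absolute.*

**Remark 1.** Algorithm 1 enumerates $\mathcal Y$, so its running time is polynomial in $T$ only for fixed $n$.

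### 5.2. Tight Guarantee under the Cost Condition

Under Assumption 2, we keep the subgradient of SOAR and replace its Euclidean update by a multiplicative one.

**Algorithm 2 (Entropic Repositioning).** Start from the uniform $y_1$, and set $\eta=\sqrt{\ln n/T}$. After period $t$:

1. Find a maximizer $\pi$ of (1) for $z=z_t$.
2. Set $v_{t,i}=\sum_jP_{t,ij}(\pi_i-\pi_j-l_{ij})$ and $g_{t,i}=v_{t,i}\mathbf 1\{w_{t,i}=y_{t,i}\}$.
3. Set $y_{t+1,i}\propto y_{t,i}e^{-\eta g_{t,i}}$.

**Theorem 2 (Cost Condition).** *For every input sequence satisfying Assumption 2 and every $S\in\Delta$, Algorithm 2 has*
$$R_T(S)\le2\sqrt{T\ln n}+2.$$

**Remark 2.** Theorem 5 of Jiang et al. (2025) states a lower bound of $\Omega(n\sqrt T)$ under Assumption 2. By Theorem 2, this cannot hold for unit costs bounded independently of $n$. Its proof invokes a lower bound for bandit feedback, but in the instances used there, observing $P_t$ reveals the whole linear cost function.

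## 6. Discussion and Extension

### 6.1. Lower Bounds and Challenge of Dimensionality

**Theorem 3 (Regret Lower Bounds).** *Fix $T$ and any algorithm.*

*(a) For $n\ge2$, some instance satisfying Assumptions 1 and 2 has*
$$\mathrm{Regret}(T)\ge\tfrac1{32}\min\{T,\sqrt{T\ln n}\}.$$

*(b) For $n\ge3$, some instance satisfying Assumption 1 has*
$$\mathrm{Regret}(T)\ge\frac{\min\{T,\sqrt{2^{n-1}T/n}\}}{3200\,n^4}-2.$$

Taking $T\approx2^{n-1}/n$ in (b) rules out every bound of the form $\mathrm{poly}(n)\,T^{1-c}$, $c>0$, for arbitrary costs. The construction hides a biased parity in the demands of about half the locations. The fleet is large enough to inspect only one candidate subset per period.

### 6.2. Challenge of Adversarial Demand

**Theorem 4 (Adversarial Inputs).** *Let $n\ge2$, let the costs be arbitrary, and let the inputs be fixed in advance.*

*(a) Some randomized algorithm has $\mathrm{Regret}(T)=O\big((n^49^n\ln T)^{1/3}T^{2/3}\big)$ on every input sequence.*

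*(b) For $T\ge6$, every algorithm has $\mathrm{Regret}(T)\ge T^{2/3}/(2000\log_2T)-4$ on some instance.*

Thus either assumption alone permits $\sqrt T$ regret, but the two cannot both be dropped.

### 6.3. Extension to State-Dependent Policies

When repositioning is expensive, a state-dependent policy may do much better than any base-stock policy. Proposition 1 allows arbitrary functions of sales, so it also evaluates Bellman updates.

**Theorem 5 (Optimal Policy).** *Suppose Assumption 1 holds, and let $\epsilon,\delta\in(0,1/2]$. In $2^{O(n)}\epsilon^{-2}\,\mathrm{polylog}(1/(\epsilon\delta))$ periods, one can find a stationary policy with the following property, with probability at least $1-\delta$. Over any horizon $H$, its expected cost exceeds that of any admissible policy by at most $\epsilon H+2$, whatever their initial states.*

Take $\epsilon=\min\{1/2,T^{-1/3}\}$ and $\delta=1/T$, and follow the learned policy afterwards. This gives regret $2^{O(n)}\widetilde O(T^{2/3})$ against the optimal policy that knows the distribution.

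## 7. Conclusion

The cost condition is not needed for square-root regret under i.i.d. demand. Its role is to prevent exponential dependence on network size and to protect against adversarial demand. Two questions remain open here. The first is the exact base of the exponential, which lies between $\sqrt2$ and $3$. The second is whether $\sqrt T$ regret is attainable against the optimal state-dependent policy.

## References

- Arora R, Dekel O, Tewari A (2012) Online bandit learning against an adaptive adversary: From regret to policy regret. *ICML*.
- Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Auer P, Ortner R (2010) UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Period. Math. Hungar.* 61.
- Blum A, Burch C (2000) On-line learning and the metrical task system problem. *Machine Learning* 39.
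- Burke MD (1988) Estimation of a bivariate distribution function under random censorship. *Biometrika* 75.
- Castiglioni M, Lunghi A, Marchesi A (2026) The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868.
- Cesa-Bianchi N, Gaillard P, Gentile C, Gerchinovitz S (2017) Algorithmic chaining and the role of partial feedback in online nonparametric learning. arXiv:1702.08211.
- Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games*. Cambridge University Press.
- Dekel O, Ding J, Koren T, Peres Y (2014) Bandits with switching costs: $T^{2/3}$ regret. *STOC*; arXiv:1310.2997.
- Gan C (2026) Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438.
- Jiang H, Sun C, Shen ZJM (2025) Spatial supply repositioning with censored demand data. arXiv:2501.19208.
- Kivinen J, Warmuth MK (1997) Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.* 132.
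- Kuo FY, Sloan IH, Wasilkowski GW, Woźniakowski H (2010) On decompositions of multivariate functions. *Math. Comp.* 79.
- Lee J, Bravo M, Cominetti R (2025) Near-optimal sample complexity for MDPs via anchoring. arXiv:2502.04477.
- Lugosi G, Markakis MG, Neu G (2017) On the hardness of inventory management with censored demand data. arXiv:1710.05739.

---

# Supplemental Materials

## A. Proofs for Policy Evaluation

### A.1. Proof of Lemma 1

The bound on $\nu_t$ follows from subadditivity. Since $y_{t+1}-x_{t+1}=y_{t+1}-y_t+z_t$,
$$\sum_{t\le T}\widetilde C_t=\sum_{t\le T}f_t(y_t)+\sum_{t<T}\nu_t+[M(y_1-x_1)-M(z_T)].$$
The bracket lies in $[-1,1]$. Subtract the same identity for the policy $S$, for which every $\nu_t$ is zero. ∎

### A.2. Proof of Lemma 2

(i) Averaging (3) over $Y$ gives
$$\mathbb E_YZ^\pm(y)=\pm\sum_{B\text{ visible}}\phi_{y,B}-\beta(y).$$
Together with (3), this proves the claims about $Z^++Z^-$. By (2), it remains to show that the invisible terms have total absolute value at most $\beta(y)$.

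Let $B'$ be invisible, with $d\prec_{B'}y$. The empty set is visible, so $B'$ has consecutive prefixes $B$ and $B\cup\{i\}$ of which only the first is visible. Since $y_i>d_i$,
$$p\{Y:d\prec_BY,\ Y_i\ge y_i\}\le q_{B\cup\{i\}}<\gamma.$$
Hence $b_{y,B}=1$. Charge $|\phi_{y,B'}|\le2^{|B'|}$ to $B$. The total charge to each visible $B$ is at most $\omega_Bb_{y,B}$, as required.

(ii) The summand for $B$ in (3) has absolute value at most
$$2\omega_B\mathbf 1\{d\prec_By\}\mathbf 1\{d\prec_BY\}/q_B.$$
This gives the first bound. By Cauchy–Schwarz,
$$Z^\pm(y)^2\le4W\sum_{B\text{ visible}}\omega_B\mathbf 1\{d\prec_By\}\mathbf 1\{d\prec_BY\}/q_B^2.$$
Averaging over $Y$ gives the second.

(iii) The bound on $\sigma$ follows from the definition of $q_B$. For $\beta$, fix $B$ and $i\notin B$, and consider the points $y\in U$ that are flagged because of $i$. If there are any, let $y^0$ be one with smallest $i$th coordinate. They all lie in $\{Y:d\prec_BY,\ Y_i\ge y^0_i\}$, which has mass less than $\gamma$. Thus $\mathbb Eb_{y,B}\le n\gamma$.

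(iv) Fix $B$, and call a draw $Y$ eligible if $d\prec_BY$. If $y$ is flagged because of $i$, then $y$ is eligible and its $i$th coordinate strictly exceeds that of every other eligible draw. At most one of the $k+1$ exchangeable draws has this property. Hence $\mathbb Eb_{y,B}\le n/(k+1)$.

If $y$ is eligible, there are $kq_B+1$ eligible draws in all. Exchangeability therefore gives
$$\mathbb E\,\frac{\mathbf 1\{d\prec_By\}}{kq_B+1}\le\frac1{k+1}.$$
For visible $B$ we have $1/q_B\le2k/(kq_B+1)$, so $\mathbb E\sigma(y)\le2W$. ∎

### A.3. Proof of Proposition 1

Set $k=\lceil32nW/\alpha\rceil$, $m=\lceil64W\ell/\alpha\rceil$ and $\lambda=1/(4Wk)$. Initially all points of $U$ are unresolved. We perform $\ell$ rounds, stopping early if none remains unresolved.

In each round, draw $k$ unresolved points uniformly with replacement, and hold each for $m$ periods. Let $p$ be their empirical law, and let $\gamma=1/k$. Compute (3) in each period $s$ of the round. For every unresolved $y$, set
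$$L^\pm(y)=\frac1{km}\sum_s\big[Z_s^\pm(y)-\lambda Z_s^\pm(y)^2\big]-\frac{4W\ell}m.$$
If the interval $[L^+(y),-L^-(y)]$ has length at most $\alpha$, declare $y$ resolved, with estimate $L^+(y)$. Points that are never resolved get estimate zero. The procedure uses at most $\ell km$ periods and $\ell k$ runs, as claimed.

*Validity.* Condition on the past and on the $k$ draws. The variables $X_s=\lambda Z_s^\pm(y)$ are independent. By Lemma 2(i)–(ii),
$$|X_s|\le\tfrac12,\qquad\sum_s\mathbb EX_s\le\pm\lambda km\,\Phi(y).$$
Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, we have $\mathbb Ee^{X_s-X_s^2}\le e^{\mathbb EX_s}$. Multiplying over $s$ and applying Markov's inequality gives
$$\Pr\{L^\pm(y)>\pm\Phi(y)\}\le e^{-\ell}.$$
So each interval misses $\Phi(y)$ with conditional probability at most $2e^{-\ell}$.

*Progress.* Interval lengths are nonnegative by Lemma 2(i). For a uniformly random unresolved $y$, parts (i), (ii) and (iv) bound the expected length by
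$$\frac{2nW}k+16\lambda W^2+\frac{8W\ell}m=\frac{(2n+4)W}k+\frac{8W\ell}m\le\frac\alpha4.$$
By Markov's inequality, each round leaves at most a quarter of its points unresolved in expectation.

Some point therefore survives all rounds with probability at most $|U|4^{-\ell}$. The expected number of intervals formed is at most $4|U|/3$. The total failure probability is at most $|U|4^{-\ell}+\frac83|U|e^{-\ell}\le\delta$. ∎

### A.4. Proof of Proposition 2

Put $y^{(0)}=0$, and $y^{(s)}=2^{-s}\lfloor2^sy\rfloor$ coordinatewise for $s\ge1$. Then $y^{(s)}$ determines $y^{(s-1)}$, both are at most $y$, and $\|y^{(s)}-y^{(s-1)}\|_1\le n2^{-s}$.

Let $s^*=\lceil\log_2(4n/\epsilon)\rceil$, so that $|F(y)-F(y^{(s^*)})|\le\epsilon/2$. For each $s=1,\dots,s^*$, choose one representative in $U$ for each value of $y^{(s)}$ that occurs. There are at most $(2^s+1)^n$ representatives. Apply Proposition 1 to them with
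$$\phi_y(w,P)=\frac{2^s}{2n}\big[h(w\wedge y^{(s)},P)-h(w\wedge y^{(s-1)},P)\big],$$
accuracy $\alpha_s=\epsilon2^{s/2}/(10n)$, and failure probability $\delta2^{-s}$. Here $|\phi_y|\le1$, and $\alpha_s\le1$ because $2^{s^*}<8n/\epsilon$.

This estimates every increment $F(y^{(s)})-F(y^{(s-1)})$ to within $\epsilon2^{-s/2}/5$. These errors sum to less than $\epsilon/2$. Since $F(0)=0$, adding the estimated increments gives the required accuracy.

At level $s$ we have $\ell=O(ns\ln(e/\delta))$. That level uses
$$O\big(n^5W^2s^22^{-s}\epsilon^{-2}\ln^2(e/\delta)\big)\text{ periods and }O\big(n^3Ws2^{-s/2}\epsilon^{-1}\ln(e/\delta)\big)\text{ runs.}$$
Summing over $s$ proves both bounds. ∎

## B. Analysis of the Online Algorithms

### B.1. Proof of Theorem 1

If $J=0$, then $\sqrt T<2\Gamma$ and the regret is at most $2T\le4\Gamma\sqrt T$. Assume $J\ge1$. For the analysis, let all phases finish even if they pass period $T$.

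Phase $j$ uses at most $N_j^2$ periods and $N_j$ runs, where $N_j=\Gamma2^j(J-j+2)$. The total number of runs is at most
$$1+\sum_jN_j=O(\Gamma2^J)=O(\sqrt T).$$

Let $y^*$ minimize $F$ on $\mathcal Y$. Let $\tau$ be the first phase $j$ whose estimates are not all $\epsilon_j$-accurate, with $\tau=J+1$ if there is none. An accurate phase $j$ that starts with $y^*\in U_j$ retains $y^*$, and it retains only points with $F(y)-F(y^*)\le4\epsilon_j$. Initially all gaps are at most 2. Therefore
$$0\le F(y)-F(y^*)\le8\cdot2^{-j}\qquad\text{for all }j\le\tau\text{ and }y\in U_j.$$
All targets used after phase $\tau$ lie in $U_\tau$, and $\Pr(\tau=j)\le\delta_j$ for $j\le J$. Consequently,
$$\mathbb E\sum_{t\le T}[F(y_t)-F(y^*)]\le8\sum_{j\le J}2^{-j}N_j^2+8T\Big(2^{-J-1}+\sum_{j\le J}2^{-j}\delta_j\Big).$$
The first term is $O(\Gamma^22^J)$. The second is $O(T2^{-J})$, because $2/e<1$. Both are $O(\Gamma\sqrt T)$.

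Finally, $y_t$ is independent of $(d_t,P_t)$, so $\mathbb Ef_t(y_t)=\mathbb EF(y_t)$. Lemma 1 and the grid approximation add $O(\sqrt T)+2n+2$. Since $\Gamma=O(n^43^n)$, the theorem follows. ∎

### B.2. Proof of Theorem 2

Dual feasibility gives $-c_{ij}\le\pi_i-\pi_j\le c_{ji}$. By Assumption 2, $v_{t,i}\in[-2,0]$. By (1),
$$f_t(S)\ge\sum_iv_{t,i}\min(S_i,d_{t,i}),$$
with equality at $S=y_t$. Also,
$$\min(S_i,d_{t,i})\le w_{t,i}+\mathbf 1\{w_{t,i}=y_{t,i}\}(S_i-y_{t,i}).$$
Together these give $f_t(y_t)-f_t(S)\le g_t^\top(y_t-S)$.

For losses in an interval of length 2, exponential weights satisfies
$$\sum_tg_t^\top(y_t-S)\le\frac{\ln n}\eta+\frac{\eta T}2$$
(Cesa-Bianchi and Lugosi 2006, Theorem 2.2).

To bound the movement, define $y(s)\in\Delta$ by $y_i(s)\propto y_{t,i}e^{-sg_{t,i}}$ for $0\le s\le\eta$. Then
$$\|y'(s)\|_1=\sum_iy_i(s)\,|g_{t,i}-g_t^\top y(s)|\le1,$$
because a random variable in $[-2,0]$ has standard deviation at most 1. Hence $\nu_t\le\eta/2$. Lemma 1 gives $R_T(S)\le\ln n/\eta+\eta T+2$, which is the claimed bound. ∎

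## C. Supplements for Section 6

### C.1. Proof of Theorem 3(a)

Take $c_{ij}=0$, $l_{ij}=\mathbf 1\{j=1\}$ and $d_{t,i}=1$. Set $\theta=\frac18\min\{1,\sqrt{\ln n/T}\}$. Independently across rows and periods, each row of $P_t$ sends all its trips to location 1 or all to location 2. In instance $i$, location 1 has probability $1/2+\theta$ in row $i$ and probability $1/2$ in the other rows. The regret against stocking only location $i$ is $\theta\sum_t(1-\mathbb E_iy_{t,i})$.

Let $\mathbb E_0$ refer to the instance in which all rows are fair. Let $L_i$ be the likelihood ratio of instance $i$ to that instance. Then
$$\mathbb E_0(L_i-1)^2=(1+4\theta^2)^T-1\le n^{1/16}-1\le n/16.$$
Since $\|y_t\|_2\le1$, Cauchy–Schwarz gives
$$\frac1n\sum_i\mathbb E_iy_{t,i}=\frac1n+\frac1n\mathbb E_0\sum_i(L_i-1)y_{t,i}\le\frac1n+\frac14\le\frac34.$$
Some instance therefore has regret at least $\theta T/4$. ∎

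### C.2. Proof of Theorem 3(b)

*Step 1: the instances.* Label the locations $0,1,\dots,m$, with $m=n-1$. Set
$$k=\lfloor m/2\rfloor,\qquad u=\frac2{2k+1},\qquad v=u-\frac1{k+1}=\frac1{(2k+1)(k+1)},\qquad\rho=\frac1{2k}.$$
For a $k$-subset $A\subset[m]$, define $y^A\in\Delta$ by $y_0^A=u/2$ and $y_i^A=u\mathbf 1\{i\in A\}$. The number of such subsets is $K=\binom mk\ge\max\{2,2^{n-1}/n\}$.

Let $l_{ij}=\mathbf 1\{i=j\}$. Let $c_{0i}=c_{i0}=1/20$ for $i\ge1$, and let all other $c_{ij}$ be zero. Then $M(z)=|z_0|/20$.

Let the routing matrix $Q$ send all trips from location 0 to location 1. From each $i\ge1$, it sends a fraction $\rho$ to location 0 and the rest to a location in $[m]\setminus\{i\}$. With $I$ the identity matrix,
$$h(w,I)=-\sum_{i\ge0}w_i,\qquad h(w,Q)=\frac1{20}\Big|w_0-\rho\sum_{i\ge1}w_i\Big|.$$

Each period independently uses one of the scenarios below. With the remaining probability, $d=0$ and $P=I$.

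| Scenario | Probability | $P$ | $d_0$ | $d_i$ for $i\ge1$ |
|---|---|---|---|---|
| 1 | $0.22$ | $I$ | $u/2$ | $0$ |
| 2 | $0.11-\rho/100$ | $I$ | $0$ | $1$ |
| 3 | $0.4$ | $Q$ | $0$ | $u/2$ |
| 4 | $\rho/50$ | $I$ | $0$ | $u$ |
| 5 | $0.1$ | $Q$ | $\rho\big(\frac k{k+1}+vr\big)$ | $\frac1{k+1}+v\xi_i$ |

An instance is indexed by a $k$-subset $A^*$, which affects only scenario 5. In that scenario, draw $j$ uniformly from $[k]$ and $r$ uniformly from $\{j-1,j\}$. Write $\xi(A)=\sum_{i\in A}\xi_i$, and draw $\xi\in\{0,1\}^m$ with conditional probability
$$2^{-m}\big[1+\theta(-1)^{r+\xi(A^*)}\big],\qquad\theta=\tfrac14\min\{1,\sqrt{K/T}\}.$$

*Step 2: reduction to the targets $y^A$.* For $y\in\Delta$, let $e_0=|y_0-u/2|$. For $i\ge1$, let $e_i$ be the distance from $y_i$ to $\{0,u\}$, and put $e=\sum_{i\ge1}e_i$. We have
$$e_0=y_0-2\min(y_0,u/2)+u/2,\qquad e_i=2\min(y_i,u/2)-2\min(y_i,u)+y_i.$$
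Scenarios 1–4 therefore contribute $0.11e_0+\rho e/100$ to $F(y)$, up to an additive constant.

Let $A(y)$ index the $k$ largest of $y_1,\dots,y_m$, with ties broken by a fixed rule. Let $A'=\{i\ge1:y_i>u/2\}$. One of these two sets contains the other. Also,
$$\sum_{i\ge1}\big|y_i-u\mathbf 1\{i\in A'\}\big|=e,\qquad\Big|\sum_{i\ge1}y_i-ku\Big|=e_0.$$
Hence $u\,\big||A'|-k\big|\le e+e_0$, and so $\sum_{i\ge1}|y_i-y_i^{A(y)}|\le2e+e_0$.

Replacing $y$ by $y^{A(y)}$ thus changes the contribution of scenario 5 by at most
$$\frac{e_0+\rho(2e+e_0)}{200}\le0.01e_0+\frac{\rho e}{100}.$$
It follows that $F(y)\ge F(y^{A(y)})+0.1e_0(y)$. Moreover, $\nu_t\ge-[e_0(y_t)+e_0(y_{t+1})]/20$. For every algorithm, Lemma 1 now gives
$$\mathrm{Regret}(T)\ge\sum_t\mathbb E\big[F(y^{A(y_t)})-F(y^{A^*})\big]-2.\tag{4}$$

*Step 3: the gap.* Scenario 5 contributes $\frac{\rho v}{200}\mathbb E|r-\xi(A)|$ to $F(y^A)$. For an integer $0\le s\le k$,
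$$\mathbb E_r\big[(-1)^r|r-s|\big]=\frac1{2k}\sum_{j=1}^k(-1)^{j-1}\big(2\cdot\mathbf 1\{s\ge j\}-1\big)=\frac{\mathbf 1\{k\text{ even}\}-(-1)^s}{2k}.$$
Parities of distinct sets are orthonormal under the uniform law. Hence
$$F(y^A)=\text{const}-\kappa\theta\,\mathbf 1\{A=A^*\},\qquad\kappa=\frac{\rho v}{400k}\ge\frac1{200n^4}.$$

*Step 4: the information.* Every $i\in[m]\setminus A(y)$ has $y_i\le1/(k+1)$, so its sales do not depend on $\xi_i$. The observation at $y$ is therefore a function of the scenario, $r$, and $(\xi_i)_{i\in A(y)}$.

Compare instance $A^*$ with the null instance $\theta=0$. If $A(y)\ne A^*$, these variables have the same law in both. Otherwise, the relative entropy of the null law with respect to the other is at most $-\frac12\ln(1-\theta^2)\le\theta^2$.

Let $N_A$ count the periods with $A(y_t)=A$. The chain rule and Pinsker's inequality give
$$\mathbb E_AN_A\le\mathbb E_0N_A+T\theta\sqrt{\mathbb E_0N_A/2}.$$
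Averaging over $A$, and using $\sum_AN_A=T$ and concavity,
$$\frac1K\sum_A\mathbb E_AN_A\le\frac TK+T\theta\sqrt{\frac T{2K}}\le\frac{3T}4.$$
By (4), some instance has regret at least $\kappa\theta T/4-2$, which proves the claim. ∎

### C.3. Proof of Theorem 4(a)

Let $L=n\ln(T+1)\ge\ln|\mathcal Y|$ and $V=4(n+1)W^2$. If $T<LV$, the trivial bound $2T$ suffices. Otherwise set
$$\tau=\lceil(T/(LV))^{1/3}\rceil,\qquad\eta=\sqrt{\tau L/(VT)},\qquad\gamma=2W\eta.$$
Since $\tau\le2T/(LV)$, we have $\gamma\le\sqrt{\tau L/T}\le1$.

Divide time into blocks of length $\tau$, the last possibly shorter. Let $p_1$ be uniform on $\mathcal Y$. Throughout block $b$, hold one target drawn from $p_b$. In each period $t$ of the block, compute $Z_t^+$ from (3), with $U=\mathcal Y$, $p=p_b$ and $\phi_y=h$. Then update
$$\bar Z_b=\frac1\tau\sum_{t\in b}Z_t^+,\qquad p_{b+1}(y)\propto p_b(y)e^{-\eta\bar Z_b(y)}.$$

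Lemma 2(ii) gives $|\eta\bar Z_b|\le1$. Apply $e^{-x}\le1-x+x^2$ to each normalizing constant and telescope their logarithms. For every $S\in\mathcal Y$, this gives
$$\sum_b\big[\langle p_b,\bar Z_b\rangle-\bar Z_b(S)\big]\le\frac L\eta+\eta\sum_b\langle p_b,\bar Z_b^2\rangle.\tag{5}$$
By Cauchy–Schwarz, $\tau\bar Z_b^2\le\sum_{t\in b}(Z_t^+)^2$.

The inputs are fixed in advance. Conditionally on the history before block $b$, Lemma 2(i)–(iii) therefore gives, for $t\in b$,
$$\mathbb EZ_t^+(S)\le f_t(S),\qquad\mathbb E\langle p_b,Z_t^+\rangle\ge\mathbb Ef_t(y_t)-2nW\gamma,\qquad\mathbb E\langle p_b,(Z_t^+)^2\rangle\le4W^2.$$
Multiplying (5) by $\tau$ and taking expectations,
$$\mathbb E\sum_t[f_t(y_t)-f_t(S)]\le\frac{\tau L}\eta+V\eta T=2\sqrt{\tau LVT}.$$
The target changes at most $T/\tau$ times. By Lemma 1, the regret is at most
$$2\sqrt{\tau LVT}+T/\tau+2n+2=O\big((LV)^{1/3}T^{2/3}\big).\qquad∎$$

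### C.4. Proof of Theorem 4(b)

We use Theorem 2 of Dekel et al. (2014) with two arms. For $T\ge6$, it provides a random sequence of losses $L_t:\{1,2\}\to[0,1]$ with the following property. Every deterministic player who chooses arms $I_t$ and sees only $L_t(I_t)$ satisfies
$$\mathbb E\Big[\sum_tL_t(I_t)+N_{\rm sw}-\min_i\sum_tL_t(i)\Big]\ge\frac{T^{2/3}}{100\log_2T}.\tag{6}$$
Here $N_{\rm sw}$ is the number of switches, counting the first choice as one. By averaging, (6) also holds for randomized players.

Let $l_{ij}=\mathbf 1\{i=j\}$. Let $c_{1j}=c_{j1}=1$ for $j\ge2$, and let all other $c_{ij}$ be zero. Then $M(z)=|z_1|$. Locations $3,\dots,n$ have no demand. Independently in each period:

- With probability $0.6$, $(d_1,d_2)=(1/2,0)$ and all trips end at location 2.
- With probability $0.3$, $(d_1,d_2)=(1,0)$ and all trips are round trips.
- With probability $0.1$, $d_i=1-L_t(i)/2$ for $i=1,2$ and all trips are round trips.

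Write $s_t=y_{t,1}$ and $e_t=\min(s_t,1-s_t)$. Set $I_t=1$ if $s_t>1/2$, and $I_t=2$ otherwise. Location $3-I_t$ holds at most $1/2$, so the observation depends on $L_t$ only through $L_t(I_t)$. A repositioning algorithm thus defines a bandit player.

The first two scenarios contribute $0.6\min(s_t,1/2)-0.3s_t=0.3e_t$ to the expected surrogate cost. In the third, total sales are at most $1-L_t(I_t)/2+e_t$. Averaging over the scenario,
$$\mathbb E[f_t(y_t)\mid y_t,L_1,\dots,L_T]\ge0.2e_t+0.05L_t(I_t)-0.1.$$
The policy that keeps the whole fleet at $i\in\{1,2\}$ has conditional mean exactly $0.05L_t(i)-0.1$.

Next, $0\le z_{t,1}\le1/2$ in every period, and
$$\nu_t=s_{t+1}-s_t+2(s_t-s_{t+1}-z_{t,1})^+.$$
If $(I_t,I_{t+1})=(1,2)$, the last term is at least
$$2(1/2-e_t-e_{t+1})^+\ge0.1-0.2(e_t+e_{t+1}).$$
Such pairs of periods are disjoint, and there are at least $(N_{\rm sw}-2)/2$ of them. Hence
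$$\sum_{t<T}\nu_t+0.2\sum_te_t\ge0.05N_{\rm sw}-1.1.$$

By Lemma 1, the expected regret against the vertex of the better arm is at least $1/20$ of the left side of (6), minus $3.1$. The inputs are independent of the algorithm's randomness, so some fixed realization of them attains this bound. ∎

### C.5. Proof of Theorem 5

Fix an integer $K\ge2$. Let $\Lambda=\ln(K+2)$ and $U=\{y\in\Delta:nKy\in\mathbb Z^n\}$, which is a $1/K$-net of $\Delta$ in $\ell_1$. Write $\mathrm{sp}(V)=\sup V-\inf V$. With $w=y\wedge d$, define
$$\mathcal BV(y)=\mathbb E\big[-a(P)^\top w+V(y-w+P^\top w)\big],\qquad\mathcal MG(x)=\min_{y\in U}\{M(y-x)+G(y)\}.$$
Every $\mathcal MG$ is $\frac12$-Lipschitz in $\ell_1$, so its span is at most 1. Also, $\mathrm{sp}(\mathcal MG-\mathcal MG')\le\mathrm{sp}(G-G')$.

*The iteration.* Start from $V_0=0$. For $k=0,\dots,K$:

1. Form an estimate $\widetilde G_k$ of $\mathcal BV_k$ on $U$, as described below.
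2. If $k=0$, set $G_0=\widetilde G_0$. Otherwise, let $G_k(y)$ be the projection of $\widetilde G_k(y)$ onto the interval
$$G_{k-1}(y)+\big[\inf(V_k-V_{k-1}),\ \sup(V_k-V_{k-1})\big].\tag{7}$$
3. Set $V_{k+1}=\frac{k+1}{k+2}\mathcal MG_k$.

Let $D_k=\mathrm{sp}(V_k-V_{k-1})$, so that $D_1\le1/2$. The projection ensures $\mathrm{sp}(G_k-G_{k-1})\le D_k$. Moreover,
$$V_{k+1}-V_k=\frac k{k+1}(\mathcal MG_k-\mathcal MG_{k-1})+\frac{\mathcal MG_k}{(k+1)(k+2)}.$$
Thus $(k+1)D_{k+1}\le kD_k+1/(k+2)$. This gives $D_k\le\Lambda/k$ for all $k\le K+1$, whatever the estimates are.

*The estimates.* Each call to Proposition 1 uses fresh periods and failure probability $\delta/(K+1)$. The first call estimates $\mathcal BV_0$ to within $1/K$.

For $k\ge1$, write $k=o2^j$ with $o$ odd, and put $k'=k-2^j$. Then $\mathrm{sp}(V_k-V_{k'})\le2\Lambda/o$. Indeed, this span is at most 1 when $o=1$, and at most $2^j\Lambda/k'=\Lambda/(o-1)$ otherwise.

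Shift the function $(V_k-V_{k'})(y-w+P^\top w)$ by a constant and multiply it by $o/(2\Lambda)$, so that it lies in $[0,1]$. Apply Proposition 1 with $\alpha=o/(2\Lambda K)$. This estimates $\mathcal BV_k-\mathcal BV_{k'}$ to within $1/K$. Add the result to $\widetilde G_{k'}$ to obtain $\widetilde G_k$.

The sum of $o^{-2}$ over $k\le K$ is $O(\Lambda)$. The total number of periods is therefore $O(nW^2\ell^2\Lambda^3K^2)$, where $\ell=O(n\ln(nK/\delta))$.

With probability at least $1-\delta$, all calls succeed. The step from $k$ to $k'$ removes one nonzero binary digit, so each $\widetilde G_k$ then has error at most $\epsilon'=(2+\log_2K)/K$.

The same error bound holds for $G_k$, by induction. The interval (7) contains the point $G_{k-1}(y)+\mathcal BV_k(y)-\mathcal BV_{k-1}(y)$, which is within $\epsilon'$ of $\mathcal BV_k(y)$. The projection lies between this point and $\widetilde G_k(y)$.

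*The policy.* Let $\widehat\pi(x)$ attain the minimum in $\mathcal MG_K(x)$. The function
$$\mathcal MG_K-V_K=V_{K+1}-V_K+\frac{\mathcal MG_K}{K+2}$$
has span at most $(\Lambda+1)/K$. Let $\lambda$ be its infimum.

Both the sales and the next state are 1-Lipschitz in $y$ in the $\ell_1$ norm. Hence $y\mapsto M(y-x)+\mathcal BV_K(y)$ is 2-Lipschitz. For all $x,y\in\Delta$, it follows that
$$M(y-x)+\mathcal BV_K(y)-V_K(x)\ge\lambda-\epsilon'-2/K.$$
At $y=\widehat\pi(x)$, the left side is at most $\lambda+\epsilon'+(\Lambda+1)/K$.

Sum the lower bound along any admissible policy and the upper bound along $\widehat\pi$. In expectation the $V_K$ terms telescope, and $\mathrm{sp}(V_K)\le1$. Over $H$ periods, the excess cost of $\widehat\pi$ is at most
$$H\big(2\epsilon'+(\Lambda+3)/K\big)+2.$$
Taking $K$ to be a sufficiently large multiple of $\epsilon^{-1}\ln(1/\epsilon)$, rounded up, completes the proof. ∎
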